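# Order Reduction in Fast Solvers for Discrete Diffusion Models: The Exact Error under Estimated Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for discrete diffusion samplers assume that the learned score is accurate on average under the true marginals. Under this assumption, Ren et al. bound the KL error of their $\theta$-Trapezoidal solver by $O(\kappa^2)$ in the step size $\kappa$, although its error with exact scores is $O(\kappa^4)$. We determine how far their bound can be improved. For targets made of many independent blocks, the worst-case error per block of an explicit Runge–Kutta leaping scheme converges to the value of a multi-marginal Schrödinger problem. Outside degenerate cases, this value has order exactly $\kappa^2$, whatever the number of stages. At equal cost, the error of the $\theta$-Trapezoidal method is asymptotically $4\theta^3/(1-\theta)$ times that of $\tau$-leaping, so the two tie at $\theta=\frac12$. In dimension $d$, a score error of order $de^{-cd\kappa^4}$ suffices to cause the loss of order. The rate $\kappa^4$ returns for steps below roughly $d^{-1/4}$, and a two-step scheme retains it in every dimension.

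## 1 Introduction

Discrete diffusion models generate data by simulating a jump process whose intensities come from a learned score [2]. The standard solver, $\tau$-leaping, freezes the intensities during each step. Ren et al. [1] introduced two solvers with an intermediate stage, $\theta$-RK-2 and $\theta$-Trapezoidal, with the guarantee
$$D_{\rm KL}\lesssim e^{-T}+(\epsilon_{\rm I}+\epsilon_{\rm II})T+\kappa^2T. \tag{1.1}$$
Here $\epsilon_{\rm I}$ and $\epsilon_{\rm II}$ are average score errors. They propose solvers of higher order as future work.

There is good reason to expect more than (1.1). With exact scores the $\theta$-Trapezoidal method has weak order two, and KL divergence is locally quadratic. On a product of small blocks its KL error is therefore $O(d\kappa^4)$. One might expect an estimated score to add only a term that is small with $\epsilon_{\rm I}+\epsilon_{\rm II}$.

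This expectation is false. The intermediate state has a bias of order $\kappa^2$, which the second stage cancels. When $d\kappa^4\gg1$, the bias exceeds the sampling fluctuations of an average over blocks. The score is then evaluated on a set of negligible true probability, where an average error bound says almost nothing. The solver can rely only on those runs in which every evaluated state is typical, and these have probability $e^{-\Theta(d\kappa^2)}$.

**Our Contributions.**

- We give an *exact variational formula* for the worst-case KL error per block (Theorem 4.3).
- We compute its *leading constant* for explicit Runge–Kutta leaping schemes (Theorem 4.4). The exponent in (1.1) is optimal among bounds linear in $d$, and further stages cannot raise it.
- We locate the *threshold for the loss of order* and give two ways to avoid it (Theorem 4.6).
- We exhibit the loss on two-bit blocks, with an estimate that is as smooth in time as the true score (Theorem 5.1).

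### 1.1 Related Works

**High-Order Schemes.** The weak trapezoidal method comes from [3], and its weak order for jump processes from [4, 5]. The exact-score rate $\kappa^4$ is essentially a consequence of those works. Fu and Fan [6] use intensity extrapolation for discrete flows. Loss of order caused by inaccurate internal stages is classical for stiff ODEs [13]. Our examples are not stiff.

**Lower Bounds for Diffusion Sampling.** Dmitriev, Huang and Wei [7] give a sharp path-space analysis of $\tau$-leaping. Liang et al. [8] bound the error of the masked Euler sampler from below. Query lower bounds for arbitrary algorithms appear in [9, 10], and the optimal trade-off between queries and score error for Gaussian diffusion in [11, 12]. These query bounds use exponentially large hidden codebooks. We borrow their idea of altering the score on atypical inputs, and use it to find the exact error of a given solver on a given block law.

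**Entropy Minimization.** The variational problem below is an information projection [14] of Schrödinger type [15]. Its expansion in a dual Dirichlet norm parallels the Dawson–Gärtner rate function [16]. Auxiliary processes are also used to convert local errors into KL bounds in [17].

## 2 Preliminaries

We use the periodic setting in which [1] proves (1.1). A *block* has state space $\mathbb X=\mathbb Z_S^k$ and a set of jumps $\mathbb D\subset\mathbb X\setminus\{0\}$ that generates $\mathbb X$. Its backward process has positive intensities $\mu_s(\nu,x)$, of class $C^2$ in $s\in[0,T]$, and generator
$$L_sf=\sum_{\nu\in\mathbb D}\mu_\nu\nabla_\nu f,\qquad \mu_\nu=\mu_s(\nu,\cdot),\qquad \nabla_\nu f(x)=f(x+\nu)-f(x).$$
The marginals $p_s$ are positive and indexed by backward time, so the target is $p_T$. Uniform-state diffusion with early stopping is an example. We write $p(f)$ for the mean of $f$ under $p$.

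The full model consists of $n$ independent blocks and has dimension $d=nk$. An estimated intensity $\widehat\mu$ may depend on the whole state $y=(y^1,\dots,y^n)$. Solvers start from $p_0^{\otimes n}$, which removes the truncation term from (1.1).

For a linear functional $e$ vanishing on constants, define
$$\mathcal E_s(f,g)=p_s\Big(\sum_\nu\mu_\nu\nabla_\nu f\,\nabla_\nu g\Big),\qquad \|e\|_s^2=\sup_f\{2e(f)-\mathcal E_s(f,f)\}.$$
The form $\mathcal E_s$ is positive definite modulo constants, uniformly in $s$. Local errors will be combinations of
$$B_s(f)=p_s\Big(\sum_\nu(\partial_s\mu_\nu+L_s\mu_\nu)\nabla_\nu f\Big),\qquad H_s(f)=p_s\Big(\sum_{\nu,\nu'}\mu_{\nu'}(\nabla_{\nu'}\mu_\nu)\nabla_\nu\nabla_{\nu'}f\Big).$$
With $G_s(f)=p_s(\sum_{\nu,\nu'}\mu_\nu\mu_{\nu'}\nabla_\nu\nabla_{\nu'}f)$, the product rule gives
$$\partial_s^2p_s(f)=B_s(f)+H_s(f)+G_s(f). \tag{2.1}$$

## 3 Numerical Schemes for Discrete Diffusion Model Inference

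A *leaping scheme* produces states $Y_0,\dots,Y_N$ at nominal times $t_0=0,t_1,\dots,t_N=T$ by
$$Y_{j+1}=Y_{\beta(j)}+\sum_\nu\nu\,\mathcal P(\lambda_j(\nu)),\qquad \lambda_j(\nu)=\sum_{l\le j}a_{jl}\,\widehat\mu_{t_l}(\nu,Y_l). \tag{3.1}$$
The $\mathcal P$ are independent Poisson variables, $\beta(j)\le j$, and
$$h_j:=\sum_la_{jl}=t_{j+1}-t_{\beta(j)}>0.$$
The scheme uses $N$ score evaluations. We denote its output law by $\widehat q$.

### 3.1 Runge–Kutta Schemes

A *Runge–Kutta scheme* repeats a fixed pattern of $r$ leaps on steps of length $\kappa$, using only states of the current step. Numbering these states $0,\dots,r$, we require that:

- the ratios $a_{jl}/\kappa$ are constants, with $a_{jj}\ne0$;
- the intermediate times are distinct and interior to the step.

The scheme with $r=1$ is $\tau$-leaping. Both methods of [1] have $r=2$ and $a_{00}=\theta\kappa$, where we take $0<\theta<1$. With $\alpha_1=\frac1{2\theta(1-\theta)}$ and $\alpha_2=\alpha_1-1$, their second leaps are as follows.

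| Method | $\beta(1)$ | $(a_{10},a_{11})$ |
|---|---|---|
| $\theta$-RK-2 | $0$ | $\kappa\,(1-\frac1{2\theta},\frac1{2\theta})$ |
| $\theta$-Trapezoidal | $1$ | $(1-\theta)\kappa\,(-\alpha_2,\alpha_1)$ |

### 3.2 The Two-Step Scheme

For comparison we use the Adams–Bashforth scheme. It has $\beta(j)=j$, starts with a $\tau$-leap, and then uses
$$a_{j,j-1}=-\frac{h_j^2}{2h_{j-1}},\qquad a_{jj}=h_j-a_{j,j-1}.$$
We take $h_j=\min\{2^j\kappa^2,\kappa\}$, rescaled by a common factor $1+O(\kappa)$ to sum to $T$. Thus $N=T/\kappa+O(\log(1/\kappa))$.

### 3.3 Local Defects

The edges $\beta(j)\to j+1$ form a tree. Write $\beta=\beta(j)$, and let $l\wedge\beta$ be the last common ancestor of $l$ and $\beta$. The *defect* of leap $j$ is
$$e_j=\Big(\sum_la_{jl}(t_l-t_\beta)-\frac{h_j^2}2\Big)B_{t_\beta}-\Big(\sum_la_{jl}(t_\beta-t_{l\wedge\beta})+\frac{h_j^2}2\Big)H_{t_\beta}. \tag{3.2}$$
Substitution gives:

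- $-\frac12h^2(B+H)$ for a $\tau$-leap of length $h$;
- $+\frac12\theta^2\kappa^2(B+H)$ for the second $\theta$-Trapezoidal leap;
- $-\frac12\kappa^2H$ for the second $\theta$-RK-2 leap;
- $0$ for every Adams–Bashforth leap after the first.

For a Runge–Kutta scheme, a Riemann sum defines a constant $\mathcal A$ through
$$\sum_{j<N}\frac{\|e_j\|^2_{t_{\beta(j)}}}{2h_j}=\mathcal A\kappa^2+O(\kappa^3). \tag{3.3}$$

## 4 Theoretical Analysis

### 4.1 Assumptions

Call an intensity *$\Lambda$-admissible* if its values lie in $[1/\Lambda,\Lambda]$ and it gives $\lambda_j(\nu)\ge h_j/\Lambda$ in (3.1) for all states.

**Assumption 4.1 (Boundedness and Positivity).** The true intensity is $(\Lambda/2)$-admissible and the estimate is $\Lambda$-admissible, with $\Lambda$ independent of $n$ and $\kappa$.

These are the boundedness and positivity hypotheses of [1], with a margin. In particular, no intensity is ever clamped.

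**Assumption 4.2 (Estimation Error).** At every evaluation time $t_j$, with $y\sim p_{t_j}^{\otimes n}$ and sums over the jumps of all blocks,
$$\text{(I)}\ \ \mathbb E\sum_\nu\Big(\mu\log\frac\mu{\widehat\mu}-\mu+\widehat\mu\Big)\le\epsilon,\qquad\text{(II)}\ \ \mathbb E\sum_\nu|\mu-\widehat\mu|\le\epsilon.$$

This is Assumption 5.3 of [1]. For $0<\epsilon\le\frac12$, the best guarantee that follows from the two assumptions is
$$\mathrm{Err}_n(\epsilon)=\sup_{\widehat\mu}D_{\rm KL}(p_T^{\otimes n}\|\widehat q).$$
Constants $c,C$ may depend on the block model, on $\Lambda$ and on the pattern of coefficients, but not on $n,\kappa,\epsilon$. Throughout, $\kappa$ is below a small constant of this kind.

### 4.2 Sharp Error Bounds

Let $Q$ be the law of $(Y_0,\dots,Y_N)$ for one block with exact intensities. Define
$$J=\min\{D_{\rm KL}(R\|Q):\ Y_j\sim p_{t_j}\text{ under }R\text{ for all }0\le j\le N\}. \tag{4.1}$$
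If only the last constraint were kept, the minimum would be the exact-score error. Each score evaluation adds one constraint.

**Theorem 4.3 (Variational Formula).** *For the schemes of Sections 3.1 and 3.2 and every $\zeta>0$,*
$$\mathrm{Err}_n(\epsilon)\le(1+\zeta)nJ+C_\zeta\,\epsilon .$$
*This bound does not use (II), and $C_\zeta$ depends only on $\zeta,\Lambda,T$ and the pattern of coefficients. For a Runge–Kutta scheme with fixed $\kappa$, and any sequence with $\log(1/\epsilon_n)=o(n)$,*
$$\lim_{n\to\infty}\frac{\mathrm{Err}_n(\epsilon_n)}n=J.$$

**Theorem 4.4 (Exact Leading Term).** *Every Runge–Kutta scheme satisfies $J=\mathcal A\kappa^2+O(\kappa^3)$. Moreover, for all $n$ and $\epsilon$,*
$$\mathrm{Err}_n(\epsilon)\ge\mathcal A\,n\kappa^2-Cn\kappa^3-C\sqrt{n\log(n/\epsilon)}. \tag{4.2}$$
*With $A=\frac18\int_0^T\|B_s+H_s\|_s^2\,ds$, the constants are:*

| Scheme | $\mathcal A$ |
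|---|---|
| $\tau$-leaping | $A$ |
| $\theta$-Trapezoidal | $\frac{\theta^3}{1-\theta}A$ |
| $\theta$-RK-2 | $\theta^3A+\frac18\int_0^T\lVert H_s\rVert_s^2\,ds$ |
| Any scheme with $h_0=\vartheta\kappa$ | at least $\vartheta^3A$ |

The proofs are in Appendix A.1. With exact scores, defects of opposite signs cancel. Under Assumption 4.2 their squares add, as in (3.3). The first leap of every step is a $\tau$-leap, so no number of later stages removes its contribution. We have $A>0$ unless the leading local error of $\tau$-leaping vanishes at all times.

**Remark 4.5 (Comparison at Equal Cost).** With $N$ evaluations, $\tau$-leaping has $\kappa=T/N$ and the two-stage methods have $\kappa=2T/N$. If $A>0$, then
$$\lim_{N\to\infty}\frac{J_{\theta\text{-Trapezoidal}}}{J_{\tau\text{-leaping}}}=\frac{4\theta^3}{1-\theta}.$$
The ratio is $1$ at $\theta=\frac12$ and $\frac29$ at $\theta=\frac13$. Positivity prevents taking $\theta\to0$ on a fixed model with state-dependent intensities.

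**Theorem 4.6 (Recovering the Rate $\kappa^4$).**

1. *For the $\theta$-Trapezoidal method and every $\alpha\ge2$,*
$$\mathrm{Err}_n(\epsilon)\le Cn\kappa^4+C\epsilon\,(n/\epsilon)^{1/\alpha}e^{C\alpha n\kappa^4}.$$
2. *Suppose that at each intermediate time, (I) holds instead under the law of an exact-score $\tau$-leap from the true marginal at the start of the step. Then the $\theta$-Trapezoidal method has KL error at most $C(n\kappa^4+\epsilon)$.*
3. *The two-step scheme has $\mathrm{Err}_n(\epsilon)\le C(n\kappa^4+\epsilon)$.*

The proof is in Appendix A.2.

**Remark 4.7 (The Threshold).** Let $A>0$ and $\ell=\log(n/\epsilon)$. Theorems 4.3, 4.4 and 4.6(1), with $\alpha=2+\ell$, give for the $\theta$-Trapezoidal method
$$\mathrm{Err}_n(\epsilon)\asymp n\kappa^2\quad\text{if }n\kappa^4\ge C\ell,\qquad \mathrm{Err}_n(\epsilon)\lesssim n\kappa^4+\epsilon\quad\text{if }n\kappa^4\le1/\ell.$$
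For inverse polynomial $\epsilon$, the error falls from order $\sqrt{d\log d}$ to $O(1)$ while $\kappa$ changes by a factor $O(\sqrt{\log d})$. By (4.2), every Runge–Kutta scheme needs $\Omega((d/\log d)^{1/4})$ evaluations for bounded error. On these targets the $\theta$-Trapezoidal method is thus optimal in its class, up to logarithms.

## 5 A Two-Bit Toy Model

The estimates used for (4.2) can be interpolated smoothly between evaluation times, but their time derivatives may grow as $\kappa\to0$. The following example shows that uniform smoothness in time does not restore the order.

Let $\mathbb X=\{\pm1\}^2$, and let the forward process flip each bit at rate one. For $0<b\le\frac14$, put
$$p_s(x)=\frac{1+b_s(x_1+x_2)}4,\qquad b_s=be^{-2(T-s)},\qquad \mu_s(i,x)=\frac{p_s(x^{(i)})}{p_s(x)},$$
where $x^{(i)}$ is $x$ with bit $i$ flipped. The statistic $\varphi(x)=x_1x_2$ has mean zero at all times. Since $\nabla_i\varphi=-2\varphi$, (2.1) gives
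$$-(B_s+H_s)(\varphi)=G_s(\varphi)=4p_s\big(\varphi(\mu_1+\mu_2)^2\big)=\frac{32b_s^2}{1-4b_s^2}>0. \tag{5.1}$$
Hence $A>0$.

Let $\bar\varphi(y)$ be the average of $\varphi$ over the blocks. For bit $i$ of block $m$, define
$$\widehat\mu_s((m,i),y)=\mu_s(i,y^m)\Big(1-2\eta\,\varphi(y^m)\operatorname{sign}(\bar\varphi(y))\,\mathbf 1_{|\bar\varphi(y)|>\gamma}\Big). \tag{5.2}$$
The factor multiplying $\mu_s$ does not depend on time.

**Theorem 5.1.** *For each $\theta\in(0,1)$ there are $b,\eta,c,C>0$ such that the following holds whenever $\kappa\le c$ and $n\kappa^4\ge C$. For some $\gamma\asymp\kappa^2$, the estimate (5.2) satisfies Assumption 4.1, and both of its errors are at most $Cne^{-cn\kappa^4}$ at every time. The $\theta$-Trapezoidal method has KL error at least $cn\kappa^2$ with this estimate, and at most $Cn\kappa^4$ with the exact score.*

The proof is in Appendix A.3. For example, at $\kappa\asymp d^{-1/5}$ a score error of $e^{-\Omega(d^{1/5})}$ raises the KL error from $O(d^{1/5})$ to $\Omega(d^{3/5})$.

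## 6 Conclusion and Future Works

For the $\theta$-Trapezoidal method, the exponent in (1.1) improves to four in fixed dimension. For the error per token, uniformly in dimension, it is exactly two, with the constant given in Theorem 4.4. Improving it requires either more accurate evaluated states or a score that is accurate on the solver's own intermediate states.

The lower bounds concern worst-case estimates and the periodic setting. They do not cover the masked models used in the experiments of [1], where intensities vanish and clamping is active. Computing (4.1) for those models is a natural next step.

## Appendix A: Proofs

We first derive the theorems from five lemmas, which are proved in Appendix A.4.

Let $Q_j$ be the conditional law of $Y_{j+1}$ given the past under $Q$. Leap $j$ *moves* if $Y_{j+1}\ne Y_{\beta(j)}$. Its *window* consists of the earlier leaps and states of its step. For the two-step scheme, the window is the previous leap and its endpoints. Under $Q$ each leap moves with conditional probability $O(h_j)$. Hence the number $M$ of moves has exponential moments bounded uniformly in $\kappa$.

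### A.1 Proofs of Theorems 4.3 and 4.4

**Upper bound on the error.** Apply Lemma A.1 to $R^{\otimes n}$, where $R$ attains (4.1). Each expected score error in that lemma is at most $\epsilon$.

**Upper bound on $J$.** Build $R$ by repairing each leap in turn with Lemma A.3, so that every marginal is exact.

Suppose each earlier repair changed its kernel by at most the leap length in total variation. The first claim of Lemma A.2 then bounds the error $\widehat e_j$ to be repaired by $Ch_j^2$, with $C$ independent of those repairs. The next repair therefore has size $O(h_j^2)\le h_j$, which closes the induction.

Both hypotheses of Lemma A.2 now hold, so $\widehat e_j=e_j+O(h_j^3)$. The chain rule gives
$$J\le\sum_j(1+O(h_j))\frac{\|e_j+O(h_j^3)\|_{t_{\beta(j)}}^2}{2h_j}. \tag{A.1}$$
For a Runge–Kutta scheme, this is $\mathcal A\kappa^2+O(\kappa^3)$.

**Lower bound on $J$.** For functions $F=(F_0,\dots,F_N)$ on $\mathbb X$, put
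$$\Phi(F)=\sum_jp_{t_j}(F_j)-\log\mathbb E_Q\,e^{\sum_jF_j(Y_j)},\qquad |F|=\sum_{j,x}|F_j(x)|.$$
The path space is finite and $Q$ has full support. The minimax theorem and the Gibbs variational formula give
$$J=\min_R\sup_F\Big\{D_{\rm KL}(R\|Q)+\sum_j\big(p_{t_j}(F_j)-\mathbb E_RF_j(Y_j)\big)\Big\}=\sup_F\Phi(F),$$
where $R$ is now unconstrained. Lemma A.4 yields $J\ge\mathcal A\kappa^2-C\kappa^3$.

The table follows from Section 3.3. For example, the two trapezoidal leaps contribute $\theta^3A$ and $\theta^4A/(1-\theta)$.

**Lower bound on the error.** Use Lemma A.5 with an injective $\varphi$, and let $\mathcal F$ consist of $\varphi$ and all point indicators. Condition (A.6) holds because its left side is then $O(\sqrt\kappa)$. Set
$$\gamma=\sqrt{2\log(C_1n/\epsilon)/n},$$
and suppose first that $\gamma\le\kappa^2$. For large $C_1$, the estimate satisfies Assumption 4.2. The set $E$ of states trusted at time $T$, in the sense of (A.4), has $p_T^{\otimes n}(E)\ge1-1/n$.

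The estimate is exact along any path whose states are all trusted. Such a path has the same probability as under $Q^{\otimes n}$. On it, the block average of $\sum_jF_j(Y_j)$ is at least $\sum_jp_{t_j}(F_j)-\gamma|F|$. Markov's inequality and Lemma A.5 give
$$\widehat q(E)\le e^{-n(\Phi(F)-\gamma|F|)}+CNe^{-cn\kappa}.$$
Since $n\kappa^4\ge1$ and $J=O(\kappa^2)$, the second term is at most $e^{-nJ}$, and hence at most the first.

For any laws $P,P'$, data processing gives
$$D_{\rm KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2. \tag{A.2}$$
Consequently
$$\mathrm{Err}_n(\epsilon)\ge(n-1)\Phi(F)-n\gamma|F|-2.$$
If $\log(1/\epsilon_n)=o(n)$, then $\gamma\to0$. Letting $n\to\infty$ and then optimizing over $F$ proves Theorem 4.3. Taking $F$ from Lemma A.4 proves (4.2) when $\gamma\le\kappa^2$. When $\gamma>\kappa^2$, the right side of (4.2) is negative for large $C$. ∎

### A.2 Proof of Theorem 4.6

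Start one exact-score trapezoidal step from the true marginal. By Lemma A.2, the error in law is $e_0+O(\kappa^3)$ after the first leap and $e_0+e_1+O(\kappa^3)=O(\kappa^3)$ after the second. Complete steps are Markov kernels and contract total variation. Therefore
$$\operatorname{Law}_Q(Y_j)=p_{t_j}+O(\kappa^2)\quad\text{for all }j. \tag{A.3}$$

**(1)** Let $q$ be the terminal law under $Q$, and set $dR/dQ=p_T(Y_N)/q(Y_N)=1+O(\kappa^2)$. Then $D_{\rm KL}(R\|Q)=D_{\rm KL}(p_T\|q)=O(\kappa^4)$.

Each marginal of $R$ has density $1+u$ relative to $p_{t_j}$, where $p_{t_j}(u)=0$ and $u=O(\kappa^2)$. Hoeffding's lemma gives $p_{t_j}((1+u)^\alpha)\le e^{C\alpha^2\kappa^4}$. The density for $n$ blocks thus has $L^\alpha$ norm at most $e^{C\alpha n\kappa^4}$.

The sum in (I) lies in $[0,Cn]$ and has true mean at most $\epsilon$. By Hölder's inequality, its mean under $R^{\otimes n}$ is at most $C\epsilon(n/\epsilon)^{1/\alpha}e^{C\alpha n\kappa^4}$. Apply Lemma A.1.

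**(2)** Repair only the second leap of each step. The error to be repaired is $O(\kappa^3)$, so Lemma A.3 gives a cost of $O(\kappa^5)$ per step. Grid states have the true marginals, and intermediate states have the laws named in the hypothesis. Apply Lemma A.1.

**(3)** Here $e_j=0$ for $j\ge1$. By (A.1), $J\le Ch_0^3+C\sum_jh_j^5=O(\kappa^4)$. Apply Theorem 4.3. ∎

### A.3 Proof of Theorem 5.1

The exact-score bound follows from (A.3). For small $b$ and $\eta$, all intensities are close to one, so Assumption 4.1 holds with $\Lambda=4$.

The estimate (5.2) is that of Lemma A.5 with $\mathcal F=\{\varphi\}$ and $\eta_0=\eta_1=\eta$. Since $\alpha_1-\alpha_2=1$, condition (A.5) holds with $c_0=\eta\min\{\theta,1-\theta\}$. Also $v_0\ge4$, $p_s(L_s\varphi)=0$ and $|L_s\varphi+4\varphi|\le16b$. The left side of (A.6) is thus at most $4\sqrt\kappa+16b$, and (A.6) holds when $b\le c_0/32$ and $\kappa$ is small.

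For one block, let $Z$ be the sum of the increments of $\varphi$ over the first leaps of all steps. By (A.3), each increment has $Q$-mean $\frac12\theta^2\kappa^2G_s(\varphi)+O(\kappa^3)$. By (5.1), $\mathbb E_QZ\ge c_1\kappa$ for some $c_1>0$. Since $|Z|\le2M$,
$$\mathbb E_Qe^{-zZ}\le e^{-zc_1\kappa+Cz^2}\qquad(0\le z\le1).$$

Take $\gamma=\min\{1,c_1/(4T)\}\kappa^2$. If all states are trusted, the block average of $Z$ is at most $2\gamma T/\kappa\le c_1\kappa/2$. With $z$ a small multiple of $\kappa$, Markov's inequality bounds the probability of this event by $e^{-cn\kappa^2}$.

Lemma A.5 now gives $\widehat q(E)\le2e^{-cn\kappa^2}$ and the stated score errors. For $n\kappa^4\ge C$ we have $p_T^{\otimes n}(E)\ge\frac12$, so (A.2) completes the proof. ∎

### A.4 Lemmas and Propositions

**Error due to the Intensity Estimation.** Let $\mathrm{err}_l(y)$ be the sum in (I) at time $t_l$ and state $y$.

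**Lemma A.1.** *For every law $R$ on paths of the full model with terminal marginal $p_T^{\otimes n}$,*
$$D_{\rm KL}(p_T^{\otimes n}\|\widehat q)\le(1+\zeta)D_{\rm KL}(R\|Q^{\otimes n})+C_\zeta\max_{l<N}\mathbb E_R\,\mathrm{err}_l(Y_l).$$

*Proof.* Let $R_j,P_j,\widehat P_j$ be the transition kernels of $R$, of $Q^{\otimes n}$ and of the solver using $\widehat\mu$. Put $\alpha=1+1/\zeta$. The Gibbs variational formula, applied to $\zeta^{-1}\log(P_j/\widehat P_j)$, gives
$$D_{\rm KL}(R_j\|\widehat P_j)\le(1+\zeta)D_{\rm KL}(R_j\|P_j)+D_\alpha(P_j\|\widehat P_j),$$
where $D_\alpha$ is the Rényi divergence.

Let $\lambda,\widehat\lambda$ be the two vectors of Poisson means. All their entries are comparable to $h_j$. Data processing from the Poisson counts gives
$$D_\alpha(P_j\|\widehat P_j)\le\sum_\nu\frac{\lambda^\alpha\widehat\lambda^{1-\alpha}-\alpha\lambda+(\alpha-1)\widehat\lambda}{\alpha-1}\le\frac{C_\zeta}{h_j}\sum_\nu(\lambda-\widehat\lambda)^2\le C_\zeta\sum_l|a_{jl}|\,\mathrm{err}_l(Y_l).$$
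The last step uses Cauchy–Schwarz, $\sum_l|a_{jl}|\le Ch_j$, and $(\mu-\widehat\mu)^2\le2\Lambda(\mu\log(\mu/\widehat\mu)-\mu+\widehat\mu)$. Take expectations under $R$, sum over $j$, and project to the terminal state. ∎

**Error of a Single Leap.** With $h=h_j$ and $\beta=\beta(j)$, put
$$\xi_j(f)=f(Y_{j+1})-f(Y_\beta)-hL_{t_\beta}f(Y_\beta).$$
Let $\bar\xi_j(f)$ be its mean when both states have their true marginals.

**Lemma A.2.** *Draw $Y_{j+1}$ from $Q_j$. If each leap in the window moves with probability $O(h)$, then $\mathbb E\xi_j(f)-\bar\xi_j(f)=O(h^2\|f\|_\infty)$. Suppose further that:*

*(a) each state $Y_l$ in the window has law $p_{t_l}+O(h)$;*

*(b) each kernel in the window differs from the exact-score kernel by $O(h^2)$.*

*Then $\mathbb E\xi_j(f)-\bar\xi_j(f)=e_j(f)+O(h^3\|f\|_\infty)$.*

*Proof.* Let $\|f\|_\infty\le1$. A Poisson leap acts on functions as $\exp(\sum_\nu\lambda_j(\nu)\nabla_\nu)$. Up to $O(h^3)$, the conditional mean of $\xi_j(f)$ is therefore
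$$\sum_la_{jl}U_l+\frac12\sum_{\nu,\nu'}\lambda_j(\nu)\lambda_j(\nu')\nabla_\nu\nabla_{\nu'}f(Y_\beta),$$
where
$$U_l=\sum_\nu\big(\mu_{t_l}(\nu,Y_l)-\mu_{t_\beta}(\nu,Y_\beta)\big)\nabla_\nu f(Y_\beta).$$
This conditional mean is $O(h^2)$ if no leap in the window has moved, and $O(h)$ otherwise. By (2.1), $\bar\xi_j=\frac12h^2(B+H+G)+O(h^3)$. The first claim follows.

Under (a) and (b), the quadratic term has mean $\frac12h^2G(f)+O(h^3)$. Two or more moves in the window have probability $O(h^2)$. The event that the window starts at $x$ and only leap $i$ moves, by $\nu'$, has probability $h_ip_{t_\beta}(x)\mu_{\nu'}(x)+O(h^2)$. On that event, up to $O(h)$:

- $U_l=\sum_\nu\nabla_{\nu'}\mu_\nu(x)\nabla_\nu f(x)$ if the leap lies between $l\wedge\beta$ and $l$;
- $U_l=-\sum_\nu\nabla_{\nu'}\mu_\nu(x)\nabla_\nu f(x+\nu')$ if it lies between $l\wedge\beta$ and $\beta$;
- $U_l=0$ otherwise.

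The two branches have lengths $t_l-t_{l\wedge\beta}$ and $t_\beta-t_{l\wedge\beta}$. The event of no move contributes $(t_l-t_\beta)\,p_{t_\beta}(\sum_\nu\partial_s\mu_\nu\nabla_\nu f)+O(h^2)$. Adding these terms gives
$$\mathbb EU_l=(t_l-t_\beta)B(f)-(t_\beta-t_{l\wedge\beta})H(f)+O(h^2).$$
Summing over $l$ and subtracting $\bar\xi_j$ yields (3.2). ∎

**Lemma A.3 (Repair).** *Suppose that (a) holds, that leaps in the window move with probability $O(h)$, and that $Q_j$ gives $Y_{j+1}$ the law $p_{t_{j+1}}+\widehat e$ with $\widehat e=O(h^2)$. Then some kernel $R_j=Q_j+O(h^2)$ gives it the law $p_{t_{j+1}}$, and*
$$\mathbb E\,D_{\rm KL}(R_j\|Q_j)=(1+O(h))\frac{\|\widehat e\|_{t_\beta}^2}{2h}.$$

*Proof.* Let $\mathcal E'$ be $\mathcal E_{t_\beta}$ with $p_{t_\beta}$ replaced by the law of $Y_\beta$. The two quadratic forms agree up to a factor $1+O(h)$. Solve $h\mathcal E'(g,\cdot)=-\widehat e$, which gives $\nabla g=O(h)$.

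Given the past, with $x=Y_\beta$, add $h\mu_{t_\beta}(\nu,x)\nabla_\nu g(x)$ to the probability of $x+\nu$ for each $\nu$. Subtract the total from the probability of $x$. Since $Q_j(x+\nu)\ge ch$ and $Q_j(x)\ge\frac12$, all relative changes are $O(h)$, and $R_j$ is a probability kernel. The mean of any $f(Y_{j+1})$ changes by $h\mathcal E'(g,f)=-\widehat e(f)$, as required.

The divergence equals $(1+O(h))\frac12\sum(R_j-Q_j)^2/Q_j$. Except with probability $O(h)$, no leap in the window has moved, and then $Q_j(x+\nu)=(1+O(h))h\mu_{t_\beta}(\nu,x)$. The exceptional event and the term at $x$ contribute $O(h^2\|\nabla g\|_\infty^2)$. The expectation is therefore $(1+O(h))\frac h2\mathcal E'(g,g)$, which is the stated value. ∎

**Lemma A.4 (Dual Certificate).** *For a Runge–Kutta scheme there is $F$ with $|F|\le C$ and $\Phi(F)\ge\mathcal A\kappa^2-C\kappa^3$.*

*Proof.* By the first claim of Lemma A.2, one step started from the true marginal has error $O(\kappa^2)$. All marginals of $Q$ are thus within $O(\kappa)$ of the true ones, and (a) and (b) hold under $Q$.

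Let $f_j$ have sum zero and maximize $-e_j(f)-\frac12h_j\mathcal E_{t_\beta}(f,f)$. Then $f_j=O(\kappa)$, and the maximum is $\|e_j\|_{t_\beta}^2/(2h_j)$. Define $F$ by collecting terms in
$$Z=\sum_j\xi_j(f_j)=\sum_jF_j(Y_j).$$
We have $|F|\le C$ and $|Z|\le C\kappa(1+M)$. Hence
$$\log\mathbb E_Qe^Z\le\mathbb E_QZ+\tfrac12\mathbb E_QZ^2+O(\kappa^3).$$
Lemma A.2 gives $\mathbb E_QZ-\sum_jp_{t_j}(F_j)=\sum_je_j(f_j)+O(\kappa^3)$.

The conditional mean of $\xi_j(f_j)$ is $O(\kappa^3)$ if no leap in its window has moved, and $O(\kappa^2)$ otherwise. Thus $Z$ differs by $O(\kappa^2(1+M))$ from the sum of the conditionally centered $\xi_j(f_j)$. These are martingale differences with variances $h_j\mathcal E_{t_\beta}(f_j,f_j)+O(\kappa^4)$. Therefore
$$\mathbb E_QZ^2=\sum_jh_j\mathcal E_{t_\beta}(f_j,f_j)+O(\kappa^3).$$
Substitute these estimates into $\Phi$ and use (3.3). ∎

**The Worst-Case Estimate.** Fix a Runge–Kutta scheme and a finite set $\mathcal F$ of functions $\mathbb X\to[-1,1]$. Suppose $\varphi\in\mathcal F$ satisfies
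$$v_0:=\min_{s,x}\sum_\nu\mu_s(\nu,x)(\nabla_\nu\varphi(x))^2>0.$$
Put $\delta_t(y;f)=\frac1n\sum_mf(y^m)-p_t(f)$. Call $y$ *trusted* at time $t$ if
$$\max_{f\in\mathcal F}|\delta_t(y;f)|\le\gamma. \tag{A.4}$$
Let $\sigma_t(y)=0$ for trusted $y$. Otherwise let $\sigma_t(y)$ be the sign of $\delta_t(y;\varphi)$, with $\operatorname{sign}0=1$.

Within one step, define cumulative weights by $w_{0l}=0$ and $w_{j+1,l}=w_{\beta(j),l}+a_{jl}$, where $a_{jl}=0$ for $l>j$. Choose constants $\eta_0,\dots,\eta_{r-1}$ and $c_0>0$ with
$$a_{jj}\eta_j-\sum_{l<j}|w_{j+1,l}-w_{jl}|\,|\eta_l|\ge c_0\kappa\qquad(0\le j<r). \tag{A.5}$$
Since $a_{jj}\neq0$, the $\eta_j$ can be chosen in turn. At an evaluation time $t$ belonging to stage $j$, set
$$\widehat\mu_t((m,\nu),y)=\mu_t(\nu,y^m)\big(1+\eta_j\sigma_t(y)\nabla_\nu\varphi(y^m)\big).$$
Scaling the $\eta_j$ and $c_0$ down by a common constant makes this estimate $\Lambda$-admissible.

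**Lemma A.5 (Untrusted States Stay Untrusted).** *Let $\gamma\le\kappa^2$, and suppose that*
$$|\delta_t(y;L_t\varphi)|\le c_0v_0/4\quad\text{whenever}\quad\max_{f\in\mathcal F}|\delta_t(y;f)|\le\sqrt\kappa. \tag{A.6}$$
*Then a sample from $p_t^{\otimes n}$ is untrusted with probability at most $2|\mathcal F|e^{-n\gamma^2/2}$, and both score errors are at most $Cne^{-n\gamma^2/2}$. For the solver using $\widehat\mu$, the probability that some $Y_j$ is untrusted while $Y_N$ is trusted is at most $CNe^{-cn\kappa}$.*

*Proof.* The first bound is Hoeffding's inequality. The error bounds follow because the sums in (I) and (II) vanish on trusted states and are $O(n)$ elsewhere.

Given the past, the blocks leap independently, and each moves with probability at most $K\kappa$ for a constant $K$. Put $z=c_0v_0/(16r)$. By Bernstein's inequality, outside an event of probability $CNe^{-cn\kappa}$, every leap has two properties:

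- at most $2K\kappa n$ blocks move;
- the increment of the block average of $\varphi$ is within $z\kappa$ of its conditional mean.

Assume these properties. It suffices to show that if $Y_j$ is untrusted, then so is $Y_{j+1}$. Use indices local to the step. Any two of its states differ in $O(\kappa n)$ blocks.

If $|\delta_{t_0}(Y_0;f)|>\sqrt\kappa$ for some $f\in\mathcal F$, every state of the step has deviation at least $\sqrt\kappa-O(\kappa)>\gamma$. All of them are then untrusted.

Otherwise, $u=\delta_{t_0}(Y_0;L_{t_0}\varphi)$ satisfies $|u|\le c_0v_0/4$. Let $v\ge v_0$ be the block average of $\sum_\nu\mu_\nu(\nabla_\nu\varphi)^2$ at $(t_0,Y_0)$. Write $\delta_i=\delta_{t_i}(Y_i;\varphi)$ and $\sigma_i=\sigma_{t_i}(Y_i)$. In the conditional mean increment of a leap, replacing all times and states by $(t_0,Y_0)$ costs $O(\kappa^2)$. Hence
$$\Big|\delta_{i+1}-\delta_{\beta(i)}-h_iu-v\sum_la_{il}\eta_l\sigma_l\Big|\le z\kappa+C\kappa^2.$$
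Sum this along the branches leading to $j+1$ and to $j$, and subtract. For small $\kappa$,
$$\Big|\delta_{j+1}-\delta_j-(t_{j+1}-t_j)u-v\sum_{l\le j}(w_{j+1,l}-w_{jl})\eta_l\sigma_l\Big|\le\frac{c_0v_0\kappa}4.$$
Since $Y_j$ is untrusted, $\sigma_j^2=1$ and $\sigma_j\delta_j=|\delta_j|$. Also $w_{j+1,j}-w_{jj}=a_{jj}$. Multiplying by $\sigma_j$ and using (A.5) gives
$$\sigma_j\delta_{j+1}\ge|\delta_j|+\tfrac12c_0v_0\kappa>\gamma.$$
Thus $Y_{j+1}$ is untrusted. ∎
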